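# Neural Contextual Bandits Under Delayed Feedback Without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies neural contextual bandits (CBs) in which the agent sees only the sum of the delayed rewards that arrive in each round. Moghimi, Jose and Moothedath proved a regret bound of $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}D_+)$ when every reward carries the time stamp of its action and the delays are i.i.d. and sub-exponential. Here $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) matrix, and $D_+$ grows with the mean delay. We remove both requirements. Our algorithm, *Aggregated NeuralElim*, has regret $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}D)$ whenever at most $D$ rewards are outstanding at a time, even if the delays are adversarial and depend on the rewards. Both terms are optimal up to logarithms when $D\ge\tilde d$ and the horizon is long. For i.i.d. delays with any bounded law $p$ and a fixed number of arms, we show that the long-horizon minimax regret is $\tilde\Theta\big(\sqrt{\tilde dT\min\{\tilde d,\chi\}}\big)$, where $\chi=1/\sum_jp_j^2$.

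## I. Introduction

In a stochastic CB, an agent repeatedly chooses one of $K$ actions, each described by a context vector, and competes with the best action of each round. Neural CBs model the mean reward with a wide network. With immediate feedback, NeuralUCB has regret $\tilde O(\tilde d\sqrt T)$ over $T$ rounds [2].

Rewards such as purchases or treatment outcomes often arrive late. For generalized linear CBs in dimension $d$, Howson et al. [3] obtained regret $\tilde O(d\sqrt T+d^{3/2}\mathbb E[\tau])$, where $\tau$ is the delay. Moghimi et al. [1] proved the neural counterpart. For a fixed action set, the delay term can be made dimension-free [4]–[6], and [6] also treats adversarial and loss-dependent delays. Other recent work covers general function classes [7] and neural dueling bandits [8]. In all of these works, the agent is told which action produced each reward.

This information is missing when, for example, a retailer observes only total sales. For multi-armed bandits with bounded delays, Pike-Burke et al. [9] showed that such *aggregated* feedback leaves the leading regret term unchanged. Their method repeats an arm until its rewards dominate the observations, and [10] uses repetition in the nonstochastic setting. With changing contexts, the same context vector may never be offered again. Related models include rewards that are sparse linear filters of random contexts [11] and rewards summed over known episodes [12]. Aggregated feedback for neural CBs is left as future work in [1].

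Our contributions are as follows.

1. We attain the regret bound of [1], up to logarithms, without time stamps, without a distributional assumption on the delays, and without a lower bound on the NTK eigenvalues.
2. For i.i.d. delays bounded by $D$, a second algorithm has regret $\tilde O(\sqrt{K\chi\tilde dT}+\tilde dD)$. The delay law must be known unless $D\le\tilde d$.
3. We prove matching lower bounds. In contrast to [9], losing the time stamps multiplies the leading term, by $\sqrt{\min\{\tilde d,\chi\}}$.

The two optimal algorithms take time exponential in $\tilde d$. We also give a polynomial-time Thompson Sampling (TS) variant of the first, which loses a factor $\tilde O(\sqrt{\tilde d})$.

**Organization:** Section II defines the model. Section III presents the algorithms and results. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

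## II. Problem Setting

Throughout, $C$ and $c$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_{\mathbf Z}^2=v^\top\mathbf Zv$.

### A. Neural Contextual Bandits

In round $t\in[T]$, the agent sees unit vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$. The sequence of contexts is arbitrary but fixed in advance. The chosen action $a_t$ earns
$$r_t=h(x_{t,a_t})+\xi_t,$$
where $h$ is an unknown function with values in $[0,1]$. Writing $h_t=h(x_{t,a_t})$, the regret is
$$R_T=\sum_{t=1}^T\Big(\max_ah(x_{t,a})-h_t\Big).$$

We use the ReLU network $f(x;\theta)=\sqrt m\,\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1x))$ of width $m$ and depth $L\ge2$, with gradient $g(x;\theta)=\nabla_\theta f(x;\theta)$. The initialization $\theta_0$ has independent $\mathcal N(0,2/m)$ entries.

### B. Contextual Bandits with Delayed Aggregated Feedback

The reward $r_s$ has a delay $\tau_s\in\{0,1,\dots\}$; real-valued delays are rounded up. At the end of round $t$, the agent observes only
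$$y_t=\sum_{s\le t}r_s\,\mathbb I\{s+\tau_s=t\}.$$
It does not learn which rewards arrived, or how many. An agent in the model of [1] can compute $y_t$, so our upper bounds also hold there.

Let $O_t=|\{s\le t:s+\tau_s>t\}|$ be the number of outstanding rewards. Unless Assumption 2 is invoked, the environment may decide in each round which rewards to release, after seeing all actions and rewards so far.

### C. Assumptions

**Assumption 1.** Conditionally on $a_t$ and the whole past, including outstanding rewards, $\mathbb E[e^{\nu\xi_t}]\le e^{\nu^2R^2/2}$ for all $\nu\in\mathbb R$.

Our first theorem does not use the next assumption.

**Assumption 2.** Each $\tau_t$ has law $p$ on $\{0,\dots,D\}$ and is independent of the past, of $a_t$ and of $\xi_t$.

Under Assumption 2, let $\chi=1/\|p\|^2$ be the inverse of the probability that two independent delays coincide. It equals $1$ for a constant delay and $D+1$ for a uniform one.

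## III. Aggregated NeuralElim and NeuralFilter Algorithms

The algorithms take parameters $\lambda,S>0$, $\delta\in(0,1)$, $D\ge1$ and an integer $k$. Put
$$\iota=3\log\frac{4TKL(1+S)(1+\lambda)}{\delta},\quad B=1+\sqrt\lambda S,\quad \beta=1+R\sqrt{2\iota},\quad G=\sqrt{3L+\lambda}.$$
The network is not trained. It enters through $k$ random directional derivatives,
$$\psi(x)=\Pi\,g(x;\theta_0)/\sqrt{mk}\in\mathbb R^k,$$
where $\Pi$ has independent standard Gaussian entries.

Let $\mathcal W$ be a $(G\sqrt{TK})^{-1}$-net of the ball of radius $S$ in $\mathbb R^k$, with $\log|\mathcal W|\le Ck\iota$. A *candidate* $w\in\mathcal W$ recommends $a_t(w)=\arg\max_a\langle w,\psi(x_{t,a})\rangle$, with ties broken by index. Finally, set
$$n=\lceil T/k\rceil,\quad M=k\log_2(1+S^2G^2T^2),\quad \Lambda=B\sqrt n+\beta\sqrt M(\sqrt n+2D).$$

**Algorithm 1: Aggregated NeuralElim**

1. Set $\mathbf Z=S^{-2}\mathbf I$ and give every candidate weight $\omega(w)=1$.
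2. *Start a phase.* Set $\Psi(w)=0$ for all $w$. Draw a *leader* $\tilde w$ with probability proportional to $\omega$.
3. In the next round $t$, play $a_t(\tilde w)$ and observe $y_t$. Add $\psi(x_{t,a_t(w)})$ to $\Psi(w)$ for every $w$.
4. The candidates in $\mathcal T_t=\{w:\|\Psi(w)\|_{\mathbf Z^{-1}}>1\}$ *tick*. Set $\varphi_t=\omega(\mathcal T_t)/\omega(\mathcal W)$, and then double their weights.
5. If the leader ticks, the round is a *catch*:
   - Let $I$ be the interval of rounds summed in $\Psi(\tilde w)$. Store a new record $(\Psi_i,Y_i)=(\Psi(\tilde w),\sum_{u\in I}y_u)$ and add $\Psi_i\Psi_i^\top$ to $\mathbf Z$.
   - Set $\omega(w)=0$ whenever $\sum_i(\langle w,\Psi_i\rangle-Y_i)^2>\Lambda^2$, where the sum is over all records. Go to step 2.
6. Otherwise, if the phase has lasted $n$ rounds, go to step 2.
7. Otherwise, reset $\Psi(w)=0$ for $w\in\mathcal T_t$. With probability $\varphi_t/(1+\varphi_t)$, redraw the leader from $\mathcal T_t$ in proportion to $\omega$. Go to step 3.

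If all weights vanish, the agent plays arbitrarily and we set $\varphi_t=0$.

Each record is corrupted by rewards that cross the ends of its interval, so the agent can afford only a few records. A tick means that following the candidate would have produced an informative one. Step 7 moves the agent toward candidates that tick often, while rarely changing the leader.

For i.i.d. delays, the agent can also learn from short-term fluctuations of $y_t$. Let $\mathcal P$ be a finite set of laws on $\{0,\dots,D\}$, and let $h_w(x)$ be $\langle w,\psi(x)\rangle$ clipped to $[0,1]$. For $\vartheta=(w,q)\in\Theta=\mathcal W\times\mathcal P$, define
$$\hat y_u(\vartheta)=\sum_{s\le u}q_{u-s}h_w(x_{s,a_s}),\qquad z_\vartheta(x)=\|q\|\,h_w(x).$$
Cut time into blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $D$. The *window* $U_i=\mathcal B_i\cup\mathcal B_{i+1}$ has loss $\ell_i(\vartheta)=\sum_{u\in U_i}(\hat y_u(\vartheta)-y_u)^2$. Put
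$$\alpha=\frac1{24(1+R^2)},\quad \Gamma=(1+R^2)(k\iota+\log|\mathcal P|)+B^2,\quad \mu=\sqrt{KT/\Gamma}.$$

**Algorithm 2: Aggregated NeuralFilter** (round $t\in\mathcal B_i$)

1. Form the distribution $\rho_i(\vartheta)\propto\exp\big(-\alpha[\ell_{i-4}(\vartheta)+\ell_{i-8}(\vartheta)+\cdots]\big)$, omitting nonpositive indices.
2. Let $A_t(a,a')$ be the median of $z_\vartheta(x_{t,a})-z_\vartheta(x_{t,a'})$ under $\rho_i$, taking the midpoint if the median is not unique.
3. Draw $a_t$ from a distribution $\pi_t$ that satisfies
$$\sum_{a'}A_t(a,a')\pi_t(a')+\frac1{\mu\pi_t(a)}=\frac K\mu\quad\text{for all }a.\tag{1}$$

Such a $\pi_t$ exists. The continuous map $\pi'\mapsto\arg\max_\pi\{\pi^\top A_t\pi'+\mu^{-1}\sum_a\log\pi(a)\}$ has a fixed point on the simplex. There, the left side of (1) is constant in $a$. Its $\pi_t$-average is $K/\mu$ because $A_t$ is skew-symmetric.

**Remark 1.** Algorithm 1 combines determinant doubling [13], iterative reweighting [14] and weighted reservoir sampling [15]. Reweighting hypotheses to force exploration is in the spirit of Feel-Good TS [16]. Algorithm 2 follows the regression reduction of [17], with the skew-symmetric rule of [18] and the interleaving of [19]. Learning from the variance of randomized actions appears in [20].

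### A. Main Result: Regret Bounds

**Definition 1 ([21], [2]).** Enumerate the contexts as $x_1,\dots,x_{TK}$ and set $\tilde{\mathbf H}^{(1)}_{ij}=\Sigma^{(1)}_{ij}=\langle x_i,x_j\rangle$. Let $(u,v)$ be a centered Gaussian pair with unit variances and covariance $\Sigma^{(l)}_{ij}$, and define
$$\Sigma^{(l+1)}_{ij}=2\mathbb E[\sigma(u)\sigma(v)],\qquad \tilde{\mathbf H}^{(l+1)}_{ij}=2\tilde{\mathbf H}^{(l)}_{ij}\mathbb E[\sigma'(u)\sigma'(v)]+\Sigma^{(l+1)}_{ij}.$$
The NTK matrix and its effective dimension are
$$\mathbf H=\frac{\tilde{\mathbf H}^{(L)}+\Sigma^{(L)}}2,\qquad \tilde d=\frac{\log\det(\mathbf I+\mathbf H/\lambda)}{\log(1+TK/\lambda)}.$$

**Assumption 3.** The vector $\mathbf h=(h(x_i))_{i\le TK}$ satisfies $2\mathbf h\mathbf h^\top\preceq S^2\mathbf H$.

For invertible $\mathbf H$, this is the condition $S\ge\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}$ of [1]. We allow singular $\mathbf H$, so contexts may repeat. The upper bounds require
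$$m\ge\mathrm{poly}(T,K,L,\lambda^{-1},\log(1/\delta)),\qquad k\ge C\big(\tilde d\log(1+TK/\lambda)+\iota\big).\tag{2}$$
Thus one can take $k=\tilde O(1+\tilde d)$.

**Theorem 1.** *Under Assumptions 1 and 3 and condition (2), the following holds with probability at least $1-\delta$. If $\max_tO_t\le D$, then Algorithm 1 satisfies*
$$R_T\le C\iota^{3/2}\beta\big(k\sqrt T+k^{3/2}D\big)+C\iota B\sqrt{kT}.\tag{3}$$

**Theorem 2.** *Suppose that Assumptions 1–3 and (2) hold, and that some $q^\circ\in\mathcal P$ has $\|q^\circ-p\|_1\le T^{-1/2}$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le C\big(\sqrt{K\chi\Gamma T}+\Gamma D\big).$$

**Theorem 3.** *Let $K,S,R\ge2$, $\lambda>0$, and let $d\ge\bar d\ge\max\{L,4\}$ and $D\ge1$ be integers. In each case below, every algorithm has an instance that satisfies Assumptions 1 and 3, has $\tilde d\le\bar d$, and forces the stated regret.*

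*(a) If Assumption 2 holds with any given law $p$, known to the agent, and $T\ge C\bar d^5D$, then*
$$\mathbb E[R_T]\ge c\sqrt{\bar dT\min\{\bar d,\chi\}}.$$

*(b) If the delays are adversarial with $\max_tO_t\le D$, where $D\ge C\bar d^2$ and $T\ge\bar d^2D$, then*
$$\mathbb E[R_T]\ge c\,\bar d^{3/2}D/\sqrt{\log D}.$$

### B. Discussion on Theorems 1–3

We treat $R$ and $\sqrt\lambda S$ as constants here.

*Comparison with [1].* For i.i.d. delays, $O_t$ is a sum of independent indicators with mean at most $\mathbb E[\tau]$. Hence $D=2\mathbb E[\tau]+\iota$ is valid except with probability $Te^{-\iota}\le\delta$. The parameter $D_+$ of [1] exceeds twice the mean delay. So (3) gives the bound of [1] from aggregated feedback, for every delay law with a finite mean.

*Inputs of Algorithm 1.* If the number of arrivals is visible, as in [1], then $D$ can be replaced in $\Lambda$ by the running maximum of $O_t$, with the same proof. If $\tilde d$ is unknown, one can restart with a larger $k$ whenever $\iota+\log\det(\mathbf I+\mathbf H/\lambda)$, computed on the contexts seen so far, doubles. These times are deterministic, and the proof applies to each run.

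*The rate of Theorem 2.* If $p$ is known, take $\mathcal P=\{p\}$. The regret is then $\tilde O(\sqrt{K\chi\tilde dT}+\tilde dD)$. If $p$ is unknown, a net of all laws has $\log|\mathcal P|\le(D+1)\log(3\sqrt T)$, so the rate is unchanged when $D\le\tilde d$. With time stamps, holding each reward until its age is $D$ gives $\chi=1$.

*Optimality.* For fixed $K$ and long horizons, the better of Theorems 1 and 2 matches Theorem 3(a) for every $p$. Theorem 1 is itself optimal up to logarithms, for every $K\ge 2$, when $D\ge\bar d$ and $T\ge C\bar d^5D$. Uniform delays force the term $\bar d\sqrt T$. Part (b) forces the second term if $D\ge C\bar d^2$, and otherwise the second term is dominated by the first.

## IV. Regret Analysis: Proofs of Theorems 1 and 2

We use three known facts.

- **(F1)** [22, Theorem 3.1]. If $m\ge\mathrm{poly}(L,1/\epsilon,\log(1/\delta'))$, then for fixed $i,j$, with probability at least $1-\delta'$, $|\langle g(x_i;\theta_0),g(x_j;\theta_0)\rangle/m-\tilde{\mathbf H}^{(L)}_{ij}|\le\epsilon$. Our $g/\sqrt m$ is the gradient in the parametrization of [22].
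- **(F2)** [23]. Let $\hat\Sigma$ be the sample covariance of $k$ independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma\preceq\mathbf I$ and $k\ge\operatorname{tr}\Sigma+\iota$. With probability at least $1-e^{-\iota}$, $\|\hat\Sigma-\Sigma\|\le C\sqrt{(\operatorname{tr}\Sigma+\iota)/k}$.
- **(F3)** (Martingale Chernoff bound.) Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of $\sum X_t\le2\sum\bar X_t+\iota$ and $\sum\bar X_t\le2\sum X_t+2\iota$ holds with probability at least $1-e^{-\iota}$.

Since $e^{-\iota}\le(\delta/8T)^3$, the failure probabilities in each proof sum to at most $\delta$. The first lemma shows that one candidate describes the mean rewards well.

**Lemma 1.** *With probability at least $1-\delta/2$, all contexts satisfy $\|\psi(x_i)\|\le G$, and some $w^\circ\in\mathcal W$ satisfies*
$$\sum_{i\le TK}\big(h(x_i)-\langle w^\circ,\psi(x_i)\rangle\big)^2\le B^2.$$

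*Proof.* Let $\mathbf K$ and $\hat{\mathbf K}$ be the Gram matrices of the vectors $g(x_i;\theta_0)/\sqrt m$ and $\psi(x_i)$, respectively. By (F1), with probability $1-\delta/4$, every entry of $\mathbf K-\tilde{\mathbf H}^{(L)}$ has size at most $\min\{1,\lambda/(TK)^2\}$. Its operator norm is then at most $\lambda/(TK)$.

The Schur product theorem gives $0\preceq\Sigma^{(L)}\preceq\tilde{\mathbf H}^{(L)}$, so $\mathbf H\preceq\tilde{\mathbf H}^{(L)}\preceq2\mathbf H$. Therefore $\mathbf K+\lambda\mathbf I\succeq\mathbf H$ and
$$\operatorname{tr}\big(\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}\big)\le\log\det(\mathbf I+\mathbf K/\lambda)\le2\log\det(\mathbf I+\mathbf H/\lambda)+1.$$

The matrix $\hat{\mathbf K}$ is the sample covariance of $k$ independent $\mathcal N(0,\mathbf K)$ vectors. Multiply these by $(\mathbf K+\lambda\mathbf I)^{-1/2}$ and apply (F2). By (2),
$$\tfrac12(\mathbf K+\lambda\mathbf I)\preceq\hat{\mathbf K}+\lambda\mathbf I\preceq\tfrac32(\mathbf K+\lambda\mathbf I).$$
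Since $\mathbf K_{ii}\le L+1$, the upper bound gives $\|\psi(x_i)\|\le G$.

The lower bound gives $\mathbf h\mathbf h^\top\preceq S^2(\hat{\mathbf K}+\lambda\mathbf I)$. Equivalently, $h(x_i)=\langle w,\psi(x_i)\rangle+\sqrt\lambda\,e_i$ for some $w,e$ with $\|w\|^2+\|e\|^2\le S^2$. Rounding $w$ to the net adds at most $1$ to the Euclidean norm of the error. ∎

From now on, we condition on features $\psi$ for which Lemma 1 holds.

### A. Arbitrary Delays

We first show that the records identify $w^\circ$ to sufficient accuracy.

**Lemma 2.** *There are at most $M$ catches. With probability at least $1-2T^2e^{-\iota}$, if $\max_tO_t\le D$, then $w^\circ$ is never eliminated, and every $w$ of positive weight satisfies $\|w-w^\circ\|_{\mathbf Z}\le4\Lambda$.*

*Proof.* Each catch at least doubles $\det\mathbf Z$. The recorded intervals are disjoint, so $\mathbf Z\preceq(S^{-2}+G^2T^2)\mathbf I$. This proves the first claim.

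A candidate becomes the leader only when its sum $\Psi(w)$ has just been reset. Hence each record satisfies $\Psi_i=\sum_{t\in I_i}\psi(x_{t,a_t})$, with the actions actually played, and $|I_i|\le n$.

With the stated probability, $|\sum_{t\in I}\xi_t|\le R\sqrt{2\iota|I|}$ for all intervals $I$. In particular, $|r_t|\le\beta$. The sums $Y_i$ and $\sum_{t\in I_i}r_t$ differ only through rewards outstanding at the two ends of $I_i$. Thus
$$\Big|Y_i-\sum_{t\in I_i}h_t\Big|\le\beta(\sqrt n+2D).$$
Lemma 1 and Cauchy–Schwarz give $\sum_i(\langle w^\circ,\Psi_i\rangle-\sum_{t\in I_i}h_t)^2\le nB^2$. By the triangle inequality, $w^\circ$ passes every test in step 5. Any other survivor then satisfies $\|w-w^\circ\|_{\mathbf Z}^2\le4+4\Lambda^2\le16\Lambda^2$. ∎

The next lemma is the key step. It shows that the small number of catches also limits the ticks of candidates that the agent never follows.

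**Lemma 3.** *With probability at least $1-2e^{-\iota}$, step 7 redraws the leader at most $Ck\iota$ times, and every candidate that is never eliminated ticks at most $Ck\iota$ times.*

*Proof.* Let $\mathcal G_t$ be generated by the starting time of the phase containing round $t$ and the complete history before that phase. These $\sigma$-algebras form a filtration, and the event of a catch at $t$ belongs to $\mathcal G_{t+1}$.

Let $\omega_t$ be the weights before round $t$, and put $\Omega_t=\omega_t(\mathcal W)$. Within a phase, ticks do not depend on the leader or the feedback. Hence $\omega_t$, $\mathcal T_t$ and $\varphi_t$ are $\mathcal G_t$-measurable. We claim that the leader $\tilde w_t$ of round $t$ satisfies
$$\Pr(\tilde w_t=w\mid\mathcal G_t)\ge\frac{\omega_t(w)}{2\Omega_t}\quad\text{for all }w.\tag{4}$$

This holds at the start of a phase. Suppose it holds at $t$ and the phase continues. Then $\Omega_{t+1}=(1+\varphi_t)\Omega_t$, and the only new information in $\mathcal G_{t+1}$ is that $\tilde w_t\notin\mathcal T_t$.

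- If $w\notin\mathcal T_t$, this information can only raise the probability of $w$. The leader is kept with probability $1/(1+\varphi_t)$, so (4) is preserved.
- If $w\in\mathcal T_t$, then $w$ becomes the leader with probability
$$\frac{\varphi_t}{1+\varphi_t}\cdot\frac{\omega_t(w)}{\omega_t(\mathcal T_t)}=\frac{\omega_t(w)}{\Omega_{t+1}}=\frac{\omega_{t+1}(w)}{2\Omega_{t+1}}.$$

This proves (4). A catch at $t$ therefore has conditional probability at least $\varphi_t/2$. There are at most $M$ catches, so (F3) gives $\sum_t\varphi_t\le4(M+\iota)\le Ck\iota$.

Given the complete history, a redraw at $t$ has probability at most $\varphi_t$. A second use of (F3) bounds the number of redraws. Finally, a survivor with $j$ ticks has weight
$$2^j\le\Omega_{T+1}\le|\mathcal W|\exp\Big(\sum_t\varphi_t\Big),$$
so $j\le Ck\iota$. ∎

*Proof of Theorem 1.* Assume $T\ge k$, since otherwise (3) is trivial. Call a round *special* if it ends a phase, if step 7 redraws the leader, or if $w^\circ$ ticks. There are at most $M+k+1$ phases. By Lemmas 2 and 3, there are at most $Ck\iota$ special rounds, and each costs at most $1$.

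Let $I$ be a maximal interval without special rounds, and write $\Psi_I(w)=\sum_{t\in I}\psi(x_{t,a_t(w)})$. On $I$, the leader $\tilde w$ and the matrix $\mathbf Z$ are constant, and neither $\tilde w$ nor $w^\circ$ ticks. Each of $\Psi_I(\tilde w)$ and $\Psi_I(w^\circ)$ is thus a difference of two running sums of $\mathbf Z^{-1}$-norm at most $1$. Since $a_t(\tilde w)$ maximizes $\langle\tilde w,\psi(x_{t,a})\rangle$,
$$\langle w^\circ,\Psi_I(w^\circ)-\Psi_I(\tilde w)\rangle\le\langle w^\circ-\tilde w,\Psi_I(w^\circ)-\Psi_I(\tilde w)\rangle\le16\Lambda.$$

By Lemma 1, replacing $\langle w^\circ,\psi\rangle$ with $h$ adds at most $2B\sqrt T$ over all intervals. Hence $R_T\le Ck\iota\Lambda+2B\sqrt T$. Substituting $n\le2T/k$ and $M\le Ck\iota$ gives (3). ∎

### B. A Polynomial-Time Variant

*Aggregated NeuralTS* replaces the net with Gaussian samples, as in linear TS [24] and its use with summed rewards [12]. At the start of a phase, it computes $\hat w=\mathbf Z^{-1}\sum_iY_i\Psi_i$. It then draws $J=\lceil7\iota\rceil$ independent candidates $w_j\sim\mathcal N(\hat w,4\Lambda^2\mathbf Z^{-1})$ and follows $w_1$. The phase ends when any of them ticks, or after $n$ rounds. If $w_1$ ticks, a record is stored and $\mathbf Z$ is updated as before.

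**Proposition 1.** *Theorem 1 holds for Aggregated NeuralTS with the right side of (3) multiplied by $C\iota\sqrt k$.*

*Proof.* The argument of Lemma 2 gives at most $M$ catches and $\sum_i(\langle w^\circ,\Psi_i\rangle-Y_i)^2\le\Lambda^2$. Hence $\|\hat w-w^\circ\|_{\mathbf Z}\le1+\Lambda\le2\Lambda$. Given the unordered samples, a phase that ends with a tick ends with a catch with probability at least $1/J$. By (F3), there are at most $Ck\iota^2$ phases.

Fix an interval $I$ that begins with a phase. Each sample satisfies $\langle w_j-w^\circ,\Psi_I(w^\circ)\rangle\ge0$ with probability at least $\Pr(\mathcal N(0,1)\ge1)>0.15$. Except with probability $T^2e^{-\iota}$, every such interval therefore has such an index $j$. Since $k\ge\iota$, Gaussian concentration also gives $\|w_j-w^\circ\|_{\mathbf Z}\le C\Lambda\sqrt k$ for all samples, except with probability $Te^{-\iota}$.

Take $I$ to be a phase without its last round. No sample ticks in $I$, so
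$$\langle w^\circ,\Psi_I(w^\circ)\rangle\le\langle w_j,\Psi_I(w_j)\rangle\le\langle w_1,\Psi_I(w_1)\rangle+\|w_j-w_1\|_{\mathbf Z}\le\langle w^\circ,\Psi_I(w_1)\rangle+C\Lambda\sqrt k.$$
Summing over phases as in Theorem 1 completes the proof. ∎

### C. Independent Delays

Let $\bar y_u=\sum_{s\le u}p_{u-s}h_s$ and $z^*=\|p\|h$. We consider only windows $U_i\subseteq[T]$; the remaining blocks cost at most $2D$.

Let $\mathbb E_i$ condition on everything generated through block $i-2$. This fixes $\rho_{i-1},\rho_i,\rho_{i+1}$. The actions in blocks $i-1,i,i+1$ are then independent draws from fixed distributions, and may be regarded as drawn before any of their rewards. Only these three blocks contribute to the feedback in $U_i$. Define
$$e_i(\vartheta)=(\hat y_u(\vartheta)-\bar y_u)_{u\in U_i},\qquad V_i(\vartheta)=\mathbb E_i\|e_i(\vartheta)\|^2,$$
$$X_i(\vartheta)=\ell_i(\vartheta)-\sum_{u\in U_i}(y_u-\bar y_u)^2=\|e_i(\vartheta)\|^2-2\langle e_i(\vartheta),y-\bar y\rangle.$$

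**Lemma 4.** *For every $\vartheta$, writing $e=e_i(\vartheta)$ and $V=V_i(\vartheta)$,*
$$\mathbb E_i\exp\big(\pm2\alpha\langle e,y-\bar y\rangle-\alpha\|e\|^2/2\big)\le1,\tag{5}$$
$$\mathbb E_i\exp(-\alpha X_i(\vartheta))\le1-\frac\alpha{114}\min\{V,1\},\tag{6}$$
$$\sum_{t\in\mathcal B_i}\operatorname{Var}_{a\sim\pi_t}\big[(z_\vartheta-z^*)(x_{t,a})\big]\le2V.\tag{7}$$

*Proof.* First condition also on the actions. This fixes the entries $e_u\in[-1,1]$, which we extend by zero outside $U_i$. We have
$$\langle e,y-\bar y\rangle=\sum_s\Big(r_se_{s+\tau_s}-h_s\sum_jp_je_{s+j}\Big).$$
Let $\nu=\pm2\alpha$. Apply Assumption 1 given $\tau_s$, then use $\exp(x)\le1+x+x^2$ for $|x|\le1$, and average over $\tau_s$. The conditional log-moment generating function of the $s$-th term at $\nu$ is at most
$$3(1+R^2)\nu^2\sum_jp_je_{s+j}^2=\frac\alpha2\sum_jp_je_{s+j}^2.$$
Summing over $s$ proves (5), even conditionally on the actions. It follows that
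$$\mathbb E_i\exp(-\alpha X_i(\vartheta))\le\mathbb E_i\exp(-\alpha\|e\|^2/2)\le1-\frac\alpha2\,\mathbb E_i\frac{\|e\|^2}{1+\|e\|^2}.$$

Write $e=\mathbb E_ie+\sum_sv_s$, where $v_s$ is the centered contribution of $a_s$. These vectors are independent and $\|v_s\|\le2$. With $V'=\sum_s\mathbb E_i\|v_s\|^2$, we have $V=\|\mathbb E_ie\|^2+V'$ and $\mathbb E_i\|\sum_sv_s\|^4\le3V'^2+4V'$. Thus $\mathbb E_i\|e\|^4\le24V^2+32V$. By Cauchy–Schwarz,
$$\mathbb E_i\frac{\|e\|^2}{1+\|e\|^2}\ge\frac{V^2}{V+\mathbb E_i\|e\|^4}\ge\frac{\min\{V,1\}}{57},$$
which gives (6).

For $t\in\mathcal B_i$, all rounds $t,\dots,t+D$ lie in $U_i$. Taking moments under $\pi_t$,
$$\mathbb E_i\|v_t\|^2=\|q\|^2\operatorname{Var}(h_w)+\|p\|^2\operatorname{Var}(h)-2\langle p,q\rangle\operatorname{Cov}(h_w,h).$$
Here $0\le\langle p,q\rangle\le\|p\|\|q\|$. If the covariance is nonnegative, the right side is at least $\operatorname{Var}(z_\vartheta-z^*)$. Otherwise, it is at least $\operatorname{Var}(z_\vartheta)+\operatorname{Var}(z^*)\ge\frac12\operatorname{Var}(z_\vartheta-z^*)$. Summing over $t$ gives (7). ∎

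**Lemma 5.** *Let $\kappa_i=\mathbb E_{\vartheta\sim\rho_i}\min\{V_i(\vartheta),1\}$. With probability at least $1-8e^{-\iota}$, $\sum_i\kappa_i\le C\Gamma$.*

*Proof.* Restrict $i$ to one residue class modulo $4$. Let $\vartheta^\circ=(w^\circ,q^\circ)$ and $F_i=\mathbb E_{\vartheta\sim\rho_i}\exp(-\alpha X_i(\vartheta))$. By the definition of $\rho_i$, the product of the $F_i$ telescopes, giving
$$\prod_iF_i\ge|\Theta|^{-1}\exp\Big(-\alpha\sum_iX_i(\vartheta^\circ)\Big).$$
By (6), $\prod_iF_i\exp(\alpha\kappa_i/114)$ has expectation at most $1$. Apply Markov's inequality to this product and to the product of the terms in (5) for $\vartheta^\circ$. With probability at least $1-2e^{-\iota}$,
$$\frac\alpha{114}\sum_i\kappa_i\le\log|\Theta|+2\iota+\frac{3\alpha}2\sum_i\|e_i(\vartheta^\circ)\|^2.$$
The windows are disjoint. Young's convolution inequality and Lemma 1 bound the last sum by $(B+\|q^\circ-p\|_1\sqrt T)^2\le4B^2$. Adding the four classes finishes the proof. ∎

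*Proof of Theorem 2.* Let $\varepsilon_t(a,a')=z^*(x_{t,a})-z^*(x_{t,a'})-A_t(a,a')$, and let $a^*$ be optimal in round $t$. Apply (1) at $a^*$, together with the inequality $x\le\frac1{\mu\pi_t(a^*)}+\frac{\mu\pi_t(a^*)}4x^2$. This gives
$$\|p\|\,\mathbb E_{a\sim\pi_t}[h(x_{t,a^*})-h(x_{t,a})]\le\frac K\mu+\frac\mu4\mathbb E_{a,a'\sim\pi_t}[\varepsilon_t(a,a')^2].\tag{8}$$

Suppose $\kappa_i\le1/4$. Then the set $\{V_i\le1\}$ has $\rho_i$-mass at least $3/4$. For each pair $a,a'$, at least half of the mass predicts the difference no more accurately than the median does. Therefore
$$\varepsilon_t(a,a')^2\le4\,\mathbb E_{\vartheta\sim\rho_i}\Big[\mathbb I\{V_i(\vartheta)\le1\}\big((z_\vartheta-z^*)(x_{t,a})-(z_\vartheta-z^*)(x_{t,a'})\big)^2\Big].$$
By (7), $\sum_{t\in\mathcal B_i}\mathbb E_{a,a'}[\varepsilon_t^2]\le16\kappa_i$. If instead $\kappa_i>1/4$, the block costs at most $D\le4D\kappa_i$.

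By (8), the conditional expected regrets thus sum to at most
$$\sqrt\chi\Big(\frac{KT}\mu+4\mu\sum_i\kappa_i\Big)+4D\sum_i\kappa_i+2D.$$
Lemma 5, the choice of $\mu$ and (F3) give the theorem. ∎

## V. Lower Bounds: Proof of Theorem 3

Both constructions use $N=\lfloor\bar d/2\rfloor$ context *types*. Each type offers two vectors, repeated to fill the $K$ arms, and all $2N$ vectors are orthonormal. The matrix $\mathbf H$ has rank at most $\bar d$ and trace $TK(L+1)/2\le TK\bar d$. Concavity of the logarithm gives $\tilde d\le\bar d$.

By symmetry, the NTK matrix of the $2N$ vectors is $\mathbf H_0=\eta_1\mathbf I+\eta_2\mathbf 1\mathbf 1^\top$. In Definition 1, the difference $\tilde{\mathbf H}^{(l)}_{ii}-\tilde{\mathbf H}^{(l)}_{ij}$ starts at $1$ and never decreases, so $\eta_1\ge1/2$. The map $\Sigma^{(l)}_{ij}\mapsto\Sigma^{(l+1)}_{ij}$ is increasing and sends $0$ to $1/\pi$, so $\eta_2\ge1/\pi$. Assumption 3 holds whenever the vector $\mathbf h_0$ of the $2N$ means satisfies $\mathbf h_0^\top\mathbf H_0^{-1}\mathbf h_0\le2$.

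We use random instances, so it suffices to consider deterministic agents.

### A. Independent Delays

Draw the types $J_t$ independently and uniformly, and put
$$\epsilon^2=\frac{N\min\{N,\chi\}}{72T}.$$
In instance $v\in\{1,2\}^N$, vector $v_j$ of type $j$ has mean $\epsilon$ and the other has mean $0$. Then $\mathbf h_0^\top\mathbf H_0^{-1}\mathbf h_0\le2N\epsilon^2\le2$. The rewards are
$$r_t=b_t(2h_t+\zeta_t),\qquad b_t\sim\mathrm{Bernoulli}(1/2),\quad\zeta_t\sim\mathcal N(0,1),$$
with all $b_t,\zeta_t$ independent. The noise is $\sqrt2$-sub-Gaussian. Write $s\to u$ if $b_s=1$ and $s+\tau_s=u$, and let $n_u=|\{s\le T:s\to u\}|$.

Cut $[T]$ into segments of length $DN$. Call the first $D$ rounds of each segment, and the last $D$ rounds of $[T]$, *separators*. The other rounds of a segment form a *group*. Let $\mathcal Z$ consist of all types, all counts $n_u$, and the pairs $(b_s,\tau_s)$ of the separators.

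Different groups deliver their rewards in disjoint sets of rounds. Hence, given $\mathcal Z$, the variables $\Xi_\gamma=(b_s,\tau_s)_{s\in\gamma}$ are independent across groups $\gamma$. Put $Q_{su}=\Pr(s\to u\mid\mathcal Z)$. It does not depend on the types, and $\sum_sQ_{su}=n_u$. Sums over $u$ below omit rounds with $n_u=0$.

The first lemma shows that the counts say little about the origin of a reward.

**Lemma 6.** $\ \mathbb E\sum_{s,u}Q_{su}^2/n_u\le8T/\chi+9T/N$.

*Proof.* Each separator $s$ contributes at most $1$. Until the last line of the proof, sources range over non-separators.

Fix $u$, and suppose that $n_u'\ge1$ of these sources satisfy $s\to u$. Choose one of them, $\varsigma$, uniformly. Then
$$\sum_sQ_{su}^2/n_u\le n_u'\sum_s\Pr(\varsigma=s\mid\mathcal Z)^2.$$
Now reveal every relation $s'\to u'$ except that of $\varsigma$. By Jensen's inequality, this can only increase the expected sum of squared probabilities. The new conditional law of $\varsigma$ is proportional to $p_{u-s}$ on the sources that do not appear in the revealed relations.

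The expected sum of squared probabilities equals the expected probability of the realized source. Summing over $u$, the non-separators therefore contribute at most
$$\sum_s\mathbb E\left[\frac{b_s\,p_{\tau_s}}{p_{\tau_s}+\sum_{s'\ne s}p_{s+\tau_s-s'}(1-b_{s'})}\right].$$

Each term is at most $1$. Suppose $s$ is farther than $D$ from every separator. Given $\tau_s$, the denominator then stochastically dominates $\sum_jp_jb_j'$ for independent fair bits $b_j'$. This sum has mean $1/2$ and variance $1/(4\chi)$, so it is below $1/4$ with probability at most $4/\chi$. The term is thus at most $4\mathbb E[p_{\tau_s}]+4/\chi=8/\chi$.

At most $3D(T/(DN)+2)\le9T/N$ rounds are separators or lie within distance $D$ of one. ∎

Let $P_v$ be the law of $(\mathcal Z,y_1,\dots,y_T)$ in instance $v$. Define $\bar P_v$ with the same law of $\mathcal Z$ and the same agent, but with feedback drawn sequentially as
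$$y_u\sim\mathcal N(\bar\mu_u,n_u),\qquad\bar\mu_u=2\sum_{s\le u}Q_{su}h_s.$$
The second lemma shows that these two laws are close.

**Lemma 7.** $\ \mathrm{KL}(P_v\|\bar P_v)\le40\epsilon^4DNT$.

*Proof.* Condition on $\mathcal Z$ throughout. Under $P_v$, given $\Xi=(\Xi_\gamma)_\gamma$ and $y_{<u}$, the feedback $y_u$ is $\mathcal N(\mu_u,n_u)$ with $\mu_u=2\sum_{s\to u}h_s\in[0,2\epsilon n_u]$.

Put $\Delta=(\mu_u-\bar\mu_u)/\sqrt{n_u}$. Since $n_u\le D+1$ and $T\ge CN^5D$, we have $|\Delta|\le2\epsilon\sqrt{n_u}\le1$. Let $\Delta'$ be an independent copy of $\Delta$ given $y_{<u}$. The KL divergence at step $u$ is at most the chi-square divergence, which for a Gaussian mixture equals
$$\mathbb E[e^{\Delta\Delta'}\mid y_{<u}]-1\le\big(\mathbb E[\Delta\mid y_{<u}]\big)^2+16\epsilon^4n_u^2.$$

Given $y_{<u}$, the actions through round $u$ are fixed. Then $\mu_u$ is a function of at most one $\Xi_\gamma$, and $\bar\mu_u$ is its mean under the law of $\Xi_\gamma$ given $\mathcal Z$ alone. With $I$ denoting mutual information, Pinsker's inequality gives
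$$\mathbb E\big(\mathbb E[\Delta\mid y_{<u}]\big)^2\le2\epsilon^2n_u\,I(\Xi_\gamma;y_{<u})\le2\epsilon^2n_u\,I(\Xi_\gamma;y_{\le T}).$$

The counts $n_u$ in the rounds reached by one group sum to at most $2DN$. By independence of the groups, and by comparison with the law $\prod_u\mathcal N(0,n_u)$,
$$\sum_\gamma I(\Xi_\gamma;y_{\le T})\le I(\Xi;y_{\le T})\le\sum_u\mathbb E\frac{\mu_u^2}{2n_u}\le2\epsilon^2T.$$
The chain rule now gives the bound $8\epsilon^4DNT+16\epsilon^4(D+1)T\le40\epsilon^4DNT$. ∎

*Proof of Theorem 3(a).* Let $v$ and $v'$ differ only at type $j$. For any actions, their means $\bar\mu_u$ differ by at most $2\epsilon\sum_sQ_{su}\mathbb I\{J_s=j\}$. Averaging over the types and using Lemma 6,
$$\mathrm{KL}(\bar P_v\|\bar P_{v'})\le2\epsilon^2\,\mathbb E\sum_u\Big(\frac{\sum_sQ_{su}^2}{Nn_u}+\frac{n_u}{N^2}\Big)\le\frac{36\epsilon^2T}{N\min\{N,\chi\}}=\frac12.$$
Since $T\ge CN^5D$, Lemma 7 gives $\mathrm{TV}(P_v,\bar P_v)\le1/16$ for every $v$. By Pinsker's inequality, $\mathrm{TV}(P_v,P_{v'})\le5/8$.

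Take $v$ uniform, and guess $v_j$ to be the vector played more often on type $j$. This guess is wrong with probability at least $3/16$. By Chebyshev's inequality, type $j$ occurs at least $T/(2N)$ times with probability at least $7/8$. So with probability at least $1/16$, the agent makes at least $T/(4N)$ mistakes on type $j$.

Summing over $j$ gives $\mathbb E[R_T]\ge\epsilon T/64$. Some fixed $v$ and fixed sequence of types attain at least this average. ∎

### B. Adversarial Delays

*Proof of Theorem 3(b).* Present the types cyclically. Draw $v\sim\mathcal N(0,\mathbf I_N)$, and give type $j$ the means $\frac12\pm\epsilon v_j$, where $\epsilon=c_0/\sqrt N$ for a small constant $c_0$. Call $v$ *admissible* if $\epsilon\|v\|\le1/3$. In that case the means lie in $[0,1]$ and $\mathbf h_0^\top\mathbf H_0^{-1}\mathbf h_0\le\pi/4+4/9<2$. The rewards are Bernoulli.

Use $\lceil N/4\rceil$ blocks of length $n_0=N\lfloor D/\sqrt{\log D}\rfloor$. Their total length satisfies $T_0\le N^2D\le\min\{T,D^2\}$. Let $H_t=\sum_{s\le t}h_s$.

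*An idealized game.* For $t$ in block $i+1$, let $\hat H_t$ be the posterior mean of $H_t$ given the actions so far and $H_{n_0},\dots,H_{in_0}$. Define the feedback by
$$\sum_{u\le t}y_u=\max\Big\{0,\ \max_{s\le t}\lfloor\hat H_s-D/2\rfloor\Big\}.\tag{9}$$
By induction, the actions in block $i+1$ are determined by $i\le N/4$ adaptively chosen linear measurements of $v$. Given these, $v$ is Gaussian, and its covariance is a projection of rank at least $N-i$. Its conditional mean $\hat v$ therefore satisfies $\mathbb E\|\hat v\|^2\le N/4$.

A cycle in which the agent plays the signs $s\in\{\pm1\}^N$ has expected regret
$$\epsilon\,\mathbb E\big[\|v\|_1-\langle\hat v,s\rangle\big]\ge\epsilon N\big(\sqrt{2/\pi}-\tfrac12\big)\ge0.29\,\epsilon N.$$
So the regret of the first $T_0$ rounds has mean at least $0.29\epsilon T_0$. It is at most $2\epsilon T_0\|v\|_1/N$, so its second moment is at most $(2\epsilon T_0)^2$.

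*Implementation by delays.* The environment releases zero rewards immediately and queues the unit rewards. While
$$\Big|\sum_{s\le t}r_s-\hat H_t\Big|\le D/2-1,\tag{10}$$
it can release unit rewards according to (9), and at most $D$ remain queued. Once (10) fails, or after round $T_0$, it releases everything immediately. Thus $\max_tO_t\le D$ always holds.

In the idealized game, $H_t-\hat H_t$ is conditionally a centered Gaussian with standard deviation at most $\epsilon n_0/\sqrt N\le c_0D/\sqrt{\log D}$. Consider three bad events.

- The vector $v$ is inadmissible. By Markov's inequality, this has probability at most $9c_0^2$.
- Some $t\le T_0$ has $|H_t-\hat H_t|>D/4$. This has probability at most $2D^{2-1/(32c_0^2)}$.
- The vector $v$ is admissible and some $t\le T_0$ has $|\sum_{s\le t}\xi_s|>D/8$. By Kolmogorov's maximal inequality, this has probability at most $16T_0/D^2\le16N^2/D$.

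For small $c_0$ and large $C$, these probabilities sum to at most $1/400$. Outside the bad events, (10) holds through round $T_0$, and the real game coincides with the idealized one. By Cauchy–Schwarz, the bad events account for at most $0.1\epsilon T_0$ of the expected regret. Some admissible $v$ therefore satisfies
$$\mathbb E[R_T]\ge0.19\,\epsilon T_0\ge cN^{3/2}D/\sqrt{\log D}.\qquad∎$$

## VI. Conclusion

The regret $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}D)$ is attainable in neural CBs from aggregated feedback under arbitrary delays. In that model it is optimal up to logarithms when $D\ge\tilde d$ and the horizon is long. For i.i.d. delays, the cost of missing time stamps is set by the collision probability of the delay law, and it stops growing once $\chi$ reaches $\tilde d$. It remains open whether these rates can be reached in polynomial time, and whether the factor $\sqrt K$ in Theorem 2 can be removed.
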